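\documentclass[journal,onecolumn,12pt]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\len}{len}

\title{A Short Proof of the Lower Bound on the Single-Error Correction
Threshold for Analog Error-Correcting Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roth's analog error-correcting codes (Analog ECCs) locate large errors in a
real vector whose entries are all subject to small noise. For a linear code
$\C$, the least ratio of error size to noise level at which a single error can
always be located is the threshold $\Gamma_2(\C)$. Jiang, Liu, Huang and Hou
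proved that real $[n,n-r]$ linear codes with fixed $r\geq2$ have
$\Gamma_2(\C)=\Omega(n^{1+\frac1{r-1}})$, which matches a construction of Li
\emph{et al.} Their proof combines convex duality, John's ellipsoid theorem,
averaging over the sphere and a packing of spherical caps.

This paper replaces these steps by a volume count in the style of the Hamming
bound. For every real $[n,n-r]$ linear code with $2\leq r<n$ and every real
$R\geq1$, we show that
\[
nR\leq R^r+r\,\Gamma_2(\C).
\]
The proof works with an arbitrary full-rank parity matrix and uses only
convexity and Fubini's theorem. One choice of $R$ gives
$\Gamma_2(\C)\geq\frac1r(\frac n2)^{1+\frac1{r-1}}$. This exceeds the bound of
Jiang \emph{et al.} by a factor of more than $\frac\pi2$ for all $2\leq r<n$.
\end{abstract}

\section{Introduction}

An analog device that multiplies a real vector by a matrix makes two kinds of
mistakes: every output is slightly inaccurate, and a few outputs may be far
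off. Roth~\cite{Roth} introduced \emph{analog error-correcting codes} (Analog
ECCs) to locate mistakes of the second kind in the presence of the first.

In this model, the exact output is a codeword $\bs c$ of a linear code
$\C\subseteq\R^n$, and the device returns
\[
\bs y=\bs c+\bs\varepsilon+\bs e,
\]
where $\|\bs\varepsilon\|_\infty\leq\delta$ and $\bs e$ is sparse. A decoder
must report each position with $|e_i|>\Delta$ and no position with $e_i=0$.
When $\bs e$ has at most one nonzero entry, the least ratio $\Delta/\delta$ for
which this is possible is denoted by $\Gamma_2(\C)$.

For each fixed redundancy $r\geq2$, Li \emph{et al.}~\cite{Li} constructed
$[n,n-r]$ codes with $\Gamma_2(\C)=O(n^{1+\frac1{r-1}})$. Jiang, Liu, Huang and
Hou \cite[Theorem V.1]{JLHH} then proved the converse: every real $[n,n-r]$
linear code with $2\leq r<n$ satisfies
\begin{equation}\label{eq:known}
\Gamma_2(\C)\geq
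\frac{a_r}{\sqrt r\,\beta_{r-1}\,2^{\frac1{r-1}}}\;n^{1+\frac1{r-1}},
\end{equation}
where
\[
a_r=\frac{\Gamma(\frac r2)}{\sqrt\pi\,\Gamma(\frac{r+1}2)},\qquad
\beta_d=\left(\frac{d\,\pi^{d-1}|\mathbb S^d|}{|\mathbb S^{d-1}|}\right)^{\frac1d}.
\]
Here $\Gamma(\cdot)$ is the Gamma function and $|\mathbb S^d|$ is the area of
the unit sphere of $\R^{d+1}$.

This paper gives a short, self-contained proof of Eq.~\eqref{eq:known}. It has
two parts.
\begin{enumerate}
\item \textbf{A Hamming-type inequality.}
For $2\leq r<n$ and every real $R\geq1$, we prove
$nR\leq R^r+r\,\Gamma_2(\C)$ (Theorem~\ref{thm:main}). The syndromes compatible
with an error at a given position form a cylinder. Measure volume in units of
the set $S$ of noise syndromes. Then the dilate $RS$ has volume $R^r$, each of
the $n$ cylinders occupies volume at least $R$ in it, and discarding their
overlaps costs at most $r\,\Gamma_2(\C)$ in total.

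\item \textbf{The lower bound, with a larger constant.}
Substituting $R=(n/2)^{\frac1{r-1}}$ gives
\begin{equation}\label{eq:new}
\Gamma_2(\C)\geq\frac{1}{2r\cdot2^{\frac1{r-1}}}\;n^{1+\frac1{r-1}},
\qquad 2\leq r<n.
\end{equation}
This implies Eq.~\eqref{eq:known} with a factor $\frac\pi2$ to spare
(Corollary~\ref{cor:known}).
\end{enumerate}

The closest work is \cite{JLHH}, which contains the only earlier proof for
general $r$ that we know of. That proof derives a dual formula for
$\Gamma_2(\C)$ from the separation theorem and puts $S$ in John's position. It
then averages over the sphere to find many short columns of the parity matrix,
and packs spherical caps to find two of them that are nearly parallel. We keep
the set $S$ and the general idea of packing, but need none of these four steps.
The cylinders are packed where they lie, with no change of coordinates and no
selection of columns.

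The ingredients of our count are known. The set $S$ and the description of the
threshold by disjoint translates of $S$ are due to Roth~\cite{Roth};
Lemma~\ref{lem:overlap} is the easy direction of that description.
Lemma~\ref{lem:shadow} is one half of the classical volume formula for
zonotopes \cite{Shephard,Ball}. We prove both lemmas in full. The count is
modeled on Hamming's bound~\cite{Hamming}, which for single-error-correcting
linear codes over $\mathbb F_q$ reads $1+n(q-1)\leq q^r$. Here $R$ plays the
part of $q$.

Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:geom}
proves the two lemmas. Section~\ref{sec:lower} proves the lower bound and
compares the constants. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Analog Error-Correcting Codes}

Throughout, $2\leq r<n$, and $\C$ is a subspace of $\R^n$ of dimension $n-r$.
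Positions are indexed by $0,\ldots,n-1$.

\textbf{Height and threshold.}
For $\bs c\in\R^n$, let $|c|_{(0)}\geq\cdots\geq|c|_{(n-1)}$ be the magnitudes
of its entries in nonincreasing order. The \emph{$2$-height} and the
\emph{single-error correction threshold} of $\C$ are
\[
\mathsf h_2(\C)=\sup_{\bs c\in\C\setminus\{\bs0\}}\frac{|c|_{(0)}}{|c|_{(2)}},
\qquad
\Gamma_2(\C)=2\,\mathsf h_2(\C)+2,
\]
where a ratio with denominator zero is $+\infty$. By \cite[Theorem 1]{Roth},
this agrees with the description in terms of decoders given above. We use only
the displayed definition. When $\Gamma_2(\C)$ is finite, it gives
\begin{equation}\label{eq:height}
|c|_{(0)}\leq\mathsf h_2(\C)\,|c|_{(2)}\qquad\text{for all }\bs c\in\C.
\end{equation}

\textbf{Related works.}
For $r=2$, Roth~\cite{Roth} constructed codes with
$\Gamma_2(\C)=\csc^2(\frac\pi{2n})$, and Li \emph{et al.}~\cite{Li} proved this
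value optimal. Song and Cai~\cite{Song} obtained $\Gamma_2(\C)=O(n\sqrt n)$ for
$r=3$. (We quote \cite{Li,Song} from the account in \cite{JLHH}.) Roth
\emph{et al.}~\cite{Height} characterized the heights of a given code by linear
programs and their duals. For single-error detection, Jiang
\emph{et al.}~\cite{Detect} derived a lower bound from the separation theorem
and a trace inequality. None of these results is used in our proofs.

\subsection{Mathematical Preliminaries}

Fix any matrix $H=(\bs h_0,\ldots,\bs h_{n-1})\in\R^{r\times n}$ of rank $r$
with kernel $\C$. Sums of sets are Minkowski sums, and $[\bs p,\bs q]$ is the
segment from $\bs p$ to $\bs q$. The \emph{noise zonotope} and the
\emph{cylinder of position $i$} are
\[
S=\{H\bs x:\|\bs x\|_\infty\leq1\}=\sum_{i=0}^{n-1}[-\bs h_i,\bs h_i],
\qquad T_i=S+\R\bs h_i .
\]
The set $S$ is compact and convex, and $S=-S$. Its volume $\vol(S)$ is positive
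because $H$ has rank $r$. By convexity, $S+tS=(1+t)S$ for $t\geq0$.

For $\bs h_i\neq\bs0$, let $S_i$ be the orthogonal projection of $S$ onto
$\bs h_i^\perp$, and put
\[
w_i=2\|\bs h_i\|_2\vol_{r-1}(S_i).
\]
We compute volumes by Fubini's theorem: for a Borel set $K\subseteq\R^r$,
\begin{equation}\label{eq:fubini}
\vol(K)=\int_{\bs h_i^\perp}\len\bigl(K\cap(\bs z+\R\bs h_i)\bigr)\,d\bs z,
\end{equation}
where $\len$ is Lebesgue measure on a line. The line $\bs z+\R\bs h_i$ meets
$S$ exactly when $\bs z\in S_i$.

\section{Two Geometric Properties}\label{sec:geom}

The first lemma says that the cylinders overlap only near $S$.

\begin{lemma}\label{lem:overlap}
Suppose that $\Gamma_2(\C)<\infty$. If $i\neq j$, $\bs s\in S$ and
$\bs s+a\bs h_i\in T_j$, then $|a|\leq\Gamma_2(\C)$. In particular, every
column of $H$ is nonzero.
\end{lemma}

\begin{proof}
Write $\bs s=H\bs x$ and $\bs s+a\bs h_i=H\bs x'+b\bs h_j$ with
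$\|\bs x\|_\infty,\|\bs x'\|_\infty\leq1$. With $\bs e_i,\bs e_j$ the standard
unit vectors,
\[
\bs c=\bs x-\bs x'+a\bs e_i-b\bs e_j
\]
is a codeword. Its entries outside positions $i,j$ have magnitude at most $2$,
so $|c|_{(2)}\leq2$. By Eq.~\eqref{eq:height},
$|a|-2\leq|c_i|\leq2\,\mathsf h_2(\C)$, as claimed. If $\bs h_i$ were zero, the
hypothesis would hold for every real $a$, which is impossible.
\end{proof}

The second lemma will bound the total cost of the overlaps. Equality in fact
holds in it \cite[Eq.~(5)]{Ball}, but we need only the inequality.

\begin{lemma}\label{lem:shadow}
If every column of $H$ is nonzero, then $\sum_{i=0}^{n-1}w_i\leq r\vol(S)$.
\end{lemma}

\begin{proof}
Let $t>0$. Pass from $S$ to $S+tS=(1+t)S$ by adding the segments
$[-t\bs h_i,t\bs h_i]$ one at a time. At step $i$, the current set is convex
and contains $S$, and each of its chords parallel to $\bs h_i$ grows in length
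by $2t\|\bs h_i\|_2$. By Eq.~\eqref{eq:fubini}, its volume grows by at least
$tw_i$. Hence
\[
t\sum_{i=0}^{n-1}w_i\leq\bigl((1+t)^r-1\bigr)\vol(S).
\]
Divide by $t$ and let $t\to0$.
\end{proof}

\section{Proof of the Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:main}
Let $\C$ be a real $[n,n-r]$ linear code with $2\leq r<n$. Then, for every real
$R\geq1$,
\begin{equation}\label{eq:hamming}
nR\leq R^r+r\,\Gamma_2(\C).
\end{equation}
In particular, $\Gamma_2(\C)\geq\frac1r\left(\frac n2\right)^{1+\frac1{r-1}}$,
which is Eq.~\eqref{eq:new}.
\end{theorem}

\begin{proof}
We may assume that $\gamma=\Gamma_2(\C)$ is finite, so that both lemmas apply.
Let
\[
P_i=(RS\cap T_i)\setminus\bigcup_{j\neq i}T_j
\]
be the set of syndromes in $RS$ that lie in the $i$-th cylinder and in no
other. The $P_i$ are pairwise disjoint Borel subsets of $RS$.

Fix $i$ and a line $L$ parallel to $\bs h_i$ that meets $S$, so that
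$L\subseteq T_i$. Write $L\cap S=[\bs s-\bs v,\bs s+\bs v]$. Since $S$ is convex
and symmetric, $\bs v=\frac12(\bs s+\bs v)-\frac12(\bs s-\bs v)$ lies in $S$.
Hence
\[
\bs s\pm R\bs v=(\bs s\pm\bs v)\pm(R-1)\bs v\in S+(R-1)S=RS,
\]
and so $L\cap RS$ is at least $R$ times as long as $L\cap S$. By
Lemma~\ref{lem:overlap}, the other cylinders meet $L$ only within
$[\bs s-\gamma\bs h_i,\bs s+\gamma\bs h_i]$. Therefore
\[
\len(L\cap P_i)\geq R\len(L\cap S)-2\gamma\|\bs h_i\|_2 .
\]
Integrating over the lines $L=\bs z+\R\bs h_i$ with $\bs z\in S_i$ gives
$\vol(P_i)\geq R\vol(S)-\gamma w_i$. Summing over $i$ and applying
Lemma~\ref{lem:shadow}, we obtain
\[
R^r\vol(S)=\vol(RS)\geq\sum_{i=0}^{n-1}\vol(P_i)\geq(nR-r\gamma)\vol(S).
\]
This proves Eq.~\eqref{eq:hamming}. For $R=(n/2)^{\frac1{r-1}}$ we have $R\geq1$
and $R^r=nR/2$, so $r\gamma\geq nR/2=(n/2)^{1+\frac1{r-1}}$.
\end{proof}

The lower bound is now proved. The next lemma serves only to compare its
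constant with the one in Eq.~\eqref{eq:known}.

\begin{lemma}\label{lem:const}
For all integers $r\geq2$ and $d\geq1$, we have $a_r<\frac1{\sqrt r}$ and
$\beta_d\geq\pi$.
\end{lemma}

\begin{proof}
The Gamma function is log-convex, so
$\Gamma(\frac{r+2}2)^2\leq\Gamma(\frac{r+1}2)\Gamma(\frac{r+3}2)$. Since
$\Gamma(x+1)=x\Gamma(x)$, this reads
$\frac{r^2}4\Gamma(\frac r2)^2\leq\frac{r+1}2\Gamma(\frac{r+1}2)^2$. Thus
\[
a_r^2\leq\frac{2(r+1)}{\pi r^2}\leq\frac3{\pi r}<\frac1r .
\]
Next, $\sin t\geq\frac{2t}\pi$ for $0\leq t\leq\frac\pi2$, so
\[
\frac{|\mathbb S^d|}{|\mathbb S^{d-1}|}=2\int_0^{\pi/2}\sin^{d-1}t\,dt
\geq2\int_0^{\pi/2}\Bigl(\frac{2t}\pi\Bigr)^{d-1}dt=\frac\pi d .
\]
Hence $\beta_d^d\geq\pi^d$.
\end{proof}

\begin{corollary}\label{cor:known}
Every real $[n,n-r]$ linear code $\C$ with $2\leq r<n$ satisfies
\[
\Gamma_2(\C)>\frac\pi2\cdot
\frac{a_r}{\sqrt r\,\beta_{r-1}\,2^{\frac1{r-1}}}\;n^{1+\frac1{r-1}}
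\qquad\text{and}\qquad
\Gamma_2(\C)\geq\frac1{4r}\;n^{1+\frac1{r-1}} .
\]
In particular, Eq.~\eqref{eq:known} holds, and so does the uniform bound
$\Gamma_2(\C)\geq\frac1{4\pi\sqrt3\,r}\,n^{1+\frac1{r-1}}$ of
\cite[Corollary V.3]{JLHH}.
\end{corollary}

\begin{proof}
Both bounds follow from Eq.~\eqref{eq:new}. For the first,
Lemma~\ref{lem:const} gives
$\frac\pi2\cdot\frac{a_r}{\sqrt r\,\beta_{r-1}}<\frac1{2r}$. For the second,
use $2^{\frac1{r-1}}\leq2$.
\end{proof}

\textbf{Remark.}
The best choice in Eq.~\eqref{eq:hamming} is $R=(n/r)^{\frac1{r-1}}$, which
gives
\[
\Gamma_2(\C)\geq\frac{r-1}r\left(\frac nr\right)^{1+\frac1{r-1}} .
\]
In a bound $\Gamma_2(\C)\geq\kappa_r\,n^{1+\frac1{r-1}}$ that is valid for all
$n>r$, the order $\frac1r$ of the constant cannot be improved. Indeed, the
repetition code of length $n=r+1$ has $\Gamma_2(\C)=4$, which forces
$\kappa_r\leq\frac4{r+1}$. In particular, the factor $\sqrt{3r}$ printed in the
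introduction of \cite{JLHH} must be read as $\sqrt3\,r$, as in the abstract and
Corollary V.3 of that paper.

\section{Conclusion}\label{sec:con}

Comparing the volumes of $n$ cylinders inside a dilate of the noise zonotope
gives $nR\leq R^r+r\,\Gamma_2(\C)$ for every real $[n,n-r]$ linear code with
$2\leq r<n$ and every $R\geq1$. The lower bound of \cite{JLHH} follows, with a
larger constant, from one choice of $R$. Combined with the construction of
\cite{Li}, it shows that the least threshold has order $n^{1+\frac1{r-1}}$ for
each fixed $r\geq2$. Our constant is not sharp: for $r=2$ it gives $n^2/8$,
whereas the optimum is $\csc^2(\frac\pi{2n})\sim4n^2/\pi^2$. It would be
interesting to determine the sharp constant for fixed $r\geq3$, and to carry
the count over to several errors.

\end{document}
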